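# Feature Selection by Pairs of Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ganter and Kuznetsov showed that deciding the existence of a small global reduct, feature set or separator in a finite formal context is NP-complete. We derive all three results from one reduction from vertex cover. For global reducts, it replaces their encoding of 3-dimensional matching by a check of two cases. It uses at most three attributes per object, whereas with at most two a smallest global reduct can be found in polynomial time. We also obtain their theorems on definable sets and on extending an attribute set to a feature set, for arbitrary contexts, from one lemma about pairs of objects.

## 1 Introduction

Suppose that a laboratory runs a list of tests on every sample and accepts a sample when it passes certain combinations of them. The laboratory would like to drop some tests. This goes wrong exactly when some rejected sample passes every remaining test that some accepted sample passes. A failure is therefore always visible on a single pair of samples. All proofs below rest on this observation.

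The setting is that of Ganter and Kuznetsov [2]. A formal context $(G,M,I)$ consists of a set $G$ of objects, a set $M$ of attributes and a relation $I\subseteq G\times M$. We write $g'$ for the set of attributes of an object $g$, and $P'$ for the set of objects having all attributes in $P\subseteq M$. A set $G_+\subseteq G$ of positive examples is given, and $G_-:=G\setminus G_+$. Finiteness is assumed only in statements about complexity.

**Definition 1** ([2]). *For $A\subseteq M$ and $S\subseteq G$, let*

$$\underline R_A(S):=\bigcup\{P'\mid P\subseteq A,\ P'\subseteq S\},\qquad \overline R_A(S):=\bigcup\{(g'\cap A)'\mid g\in S\},$$

*and abbreviate $\overline R_A(\{g\})$ to $\overline R_A(g)$. The set $G_+$ is **definable** if $\underline R_M(G_+)=G_+$. The set $A$ is a **feature set** for $G_+$ if $\underline R_A(G_+)=G_+=\overline R_A(G_+)$.*

The result put forward in the conclusion of [2] is that selecting few attributes is NP-complete (Propositions 3–5 there). We take this as the main theorem and prove it as Theorem 3. Its demanding part concerns global reducts. The only earlier proof of that part known to us is the one in [2], and this is where the main simplification lies. We also reprove Theorems 1 and 2 of [2], under the same numbers. Their original proofs are already short, so the gain there is smaller.

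Describing reducts by the attributes that distinguish pairs of objects is the *discernibility matrix* method of Skowron and Rauszer [5]. Non-symmetric versions appear in [7] for formal contexts and in [6, Theorem 3.8] for coverings. Our reduction adapts a device from the reductions of set cover to the test cover problem (see [4,1]): each constraint is represented by two items, and auxiliary tests tell the pairs apart. None of these ideas is claimed as new. The only result used without proof is the NP-completeness of vertex cover [3].

## 2 Definability and Conflicts

For $A\subseteq M$ and $g,h\in G$, write $h\le_A g$ if $g'\cap A\subseteq h'$. This relation is reflexive and transitive, and

$$h\le_A g\iff h\in\overline R_A(g)\iff A\cap(g'\setminus h')=\emptyset. \tag{1}$$

The relation $\le_M$ is the **object quasi-order**, written $\le$. An **ideal** is a set $S\subseteq G$ such that $h\le g$ and $g\in S$ imply $h\in S$.

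Call $(g,h)\in G_+\times G_-$ an **$A$-conflict** if $h\le_A g$. The first components of conflicts correspond to the "hopeless examples" discussed in [2]. It is convenient to keep both components.

**Lemma 1.** *The first components of the $A$-conflicts form the set $G_+\setminus\underline R_A(G_+)$, and the second components form the set $\overline R_A(G_+)\setminus G_+$. Hence $A$ is a feature set for $G_+$ iff there is no $A$-conflict.*

*Proof.* Among the sets $P'$ with $P\subseteq A$ that contain $g$, the smallest is $(g'\cap A)'=\{h\mid h\le_A g\}$. So $g\in G_+$ lies outside $\underline R_A(G_+)$ iff this set meets $G_-$. The claim about second components is the definition of $\overline R_A$. The last claim follows because $\underline R_A(G_+)\subseteq G_+\subseteq\overline R_A(G_+)$. ∎

**Theorem 1.** *A set $G_+\subseteq G$ is definable iff it is an ideal of the object quasi-order. Every set of objects has a largest definable subset and a smallest definable superset.*

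*Proof.* By Lemma 1, $G_+$ is definable iff there is no $M$-conflict, which says that $G_+$ is an ideal. Any set $S$ contains a largest ideal, $\{g\mid h\in S\text{ for all }h\le g\}$, and lies in a smallest one, $\{h\mid h\le g\text{ for some }g\in S\}$. ∎

Three kinds of attribute sets $F\subseteq M$ are studied in [2]. By (1), each can be described in terms of the **differences** $g'\setminus h'$.

**Global Reducts:** $F$ is a *global reduct* if $\le_F$ equals $\le$ (minimality is not required). Equivalently, $F$ meets every nonempty difference.

**Separators:** For $L,U\subseteq G$, the set $F$ *separates $L$ from $U$* if $h\le_F g$ holds for no $g\in L$, $h\in U$. Equivalently, $F$ meets $g'\setminus h'$ for all $g\in L$, $h\in U$.

**Feature Sets:** By Lemma 1, $F$ is a feature set for $G_+$ iff it separates $G_+$ from $G_-$.

## 3 Extending to a Feature Set

The scale coarsening heuristic of [2] removes attributes from a feature set and then repairs the remainder $N$ by adding a set $E$. It relies on the following criterion.

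**Theorem 2.** *Let $N,E\subseteq M$, and put $L:=G_+\setminus\underline R_N(G_+)$ and $U:=\overline R_N(G_+)\setminus G_+$. The set $N\cup E$ is a feature set for $G_+$ iff*

$$\overline R_N(g)\cap\overline R_E(g)\subseteq G_+\qquad\text{for all } g\in L.$$

*In particular, it is one whenever $\overline R_E(L)\cap U=\emptyset$.*

*Proof.* A pair is an $(N\cup E)$-conflict iff it is both an $N$-conflict and an $E$-conflict, and by Lemma 1 all $N$-conflicts lie in $L\times U$. So the $(N\cup E)$-conflicts are exactly the pairs $(g,h)$ with $g\in L$ and $h\in(\overline R_N(g)\cap\overline R_E(g))\setminus G_+$, and each such $h$ lies in $\overline R_E(L)\cap U$. Both claims now follow from Lemma 1. ∎

## 4 Global Reducts, Feature Sets and Separators

We start from the vertex cover problem, which is NP-complete [3]:

INSTANCE: A finite graph $(V,T)$, whose edges $t\in T$ are two-element subsets of $V$, and a natural number $c$.

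QUESTION: Is there a vertex cover of size at most $c$, that is, a set of at most $c$ vertices meeting every edge?

We may assume $|T|\ge2$, since the other instances are trivial.

**Theorem 3.** *Each of the following problems is NP-complete, even for contexts in which every object has at most three attributes.*

INSTANCE: *A finite formal context $(G,M,I)$ and a natural number $k$. In (b), also a definable set $G_+$. In (c), also sets $L,U\subseteq G$ such that $M$ separates $L$ from $U$.*

QUESTION: *Is there a set $F\subseteq M$ with $|F|\le k$ that*

*(a) is a global reduct?*

*(b) is a feature set for $G_+$?*

*(c) separates $L$ from $U$?*

*Proof.* The problems are in NP, since $F$ need only be tested against at most $|G|^2$ differences.

Given a graph $(V,T)$, take as attributes the vertices and one new attribute $m_t$ for each edge $t$. For each edge $t$ take two objects $g_t,h_t$, with

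$$g_t':=\{m_t\}\cup t,\qquad h_t':=\{m_t\}.$$

This context can be built in polynomial time, and no object has more than three attributes.

(a) There are two kinds of nonempty differences.

- The two objects of an edge $t$ give only $g_t'\setminus h_t'=t$.
- An object of $t$ minus an object of another edge $s$ gives a set containing $m_t$. One of these sets is $h_t'\setminus h_s'=\{m_t\}$.

So $F$ is a global reduct iff it meets every edge and contains every $m_t$. A global reduct of size at most $k:=c+|T|$ therefore exists iff there is a vertex cover of size at most $c$.

(b), (c) Let $G_+=L=\{g_t\mid t\in T\}$ and $U=G_-$, so that the two questions coincide. The difference $g_t'\setminus h_s'$ includes $t$, with equality for $s=t$. So $F$ separates $L$ from $U$ iff $F\cap V$ is a vertex cover. Taking $F=M$ shows that the instances are admissible, and $k:=c$ completes the reduction. ∎

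**Example.** The path with edges $s=\{x,y\}$ and $t=\{y,z\}$ gives the following context.

| | $x$ | $y$ | $z$ | $m_s$ | $m_t$ | class |
|---|---|---|---|---|---|---|
| $g_s$ | × | × | | × | | + |
| $h_s$ | | | | × | | − |
| $g_t$ | | × | × | | × | + |
| $h_t$ | | | | | × | − |

The smallest vertex cover $\{y\}$ is the smallest feature set, and $\{y,m_s,m_t\}$ is the smallest global reduct.

Deleting the columns $m_s,m_t$ and merging the two empty rows gives the context used for feature sets in [2, Proposition 3]. That context does not work for global reducts, because comparing $g_s$ with $g_t$ would force both $x$ and $z$ to be selected. The attributes $m_s,m_t$ take over these unwanted comparisons.

**Remark.** For global reducts, [2, Proposition 4] instead encodes a 3-dimensional matching instance $T\subseteq X\times Y\times Z$ with $|X|=|Y|=|Z|=k$. It uses two copies of $X\cup Y\cup Z$, on which each triple has complementary incidences, and three further attributes $m_X,m_Y,m_Z$. One must then determine the quasi-order, find the attribute sets that induce it, and pass from covers to matchings by counting. The two cases in (a) replace these steps.

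The size bound printed in that proof also needs a correction. If $T$ consists of $k\ge2$ disjoint triples, each object $(w,1)$ there has just two attributes: its triple and one of $m_X,m_Y,m_Z$. All $k+3$ attributes then occur as one-element differences. So there is no global reduct of size at most $k$, although $T$ is a matching. The proposition itself is correct, by Theorem 3(a).

## 5 Two Attributes per Object

Unless P = NP, the bound of three attributes in Theorem 3(a) cannot be lowered.

**Proposition 1.** *If every object of a finite context has at most two attributes, a smallest global reduct can be found in polynomial time.*

*Proof.* Let $K$ be the union of the one-element differences, and let $\mathcal D$ be the set of nonempty differences disjoint from $K$. The global reducts are the sets that include $K$ and meet every member of $\mathcal D$.

Each member of $\mathcal D$ has two elements, so it equals $g'$ for some object $g$. Two distinct members $\{x,y\}$ and $\{x,z\}$ would therefore give the difference $\{y\}$, contrary to $y\notin K$. Hence the members of $\mathcal D$ are pairwise disjoint, and adding one element of each to $K$ gives a smallest global reduct. ∎

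## 6 Conclusion

Theorems 1 and 2 of [2] follow from the fact that the gaps between $G_+$ and its two approximations are the two projections of one set of conflicting pairs. The three NP-completeness results of [2] follow from one context, which has two objects and one extra attribute for each edge of a graph. For global reducts, its bound of three attributes per object is the least possible unless P = NP.
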